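\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\widehat{\mathcal{H}}}

\title{A parity proof of the tight lower bound\\ for homology inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
Suppose that $n$ points are sampled without noise from a $d$-dimensional
manifold of reach at least $\tau$, and let $R_n$ be the minimax probability of
misidentifying its homology. Results of Niyogi, Smale and Weinberger \cite{nsw}
give\footnote{As in \cite{brsw}, the two displays in this summary suppress
constants, including those in the exponent. Theorem~\ref{thm:main} gives all
constants in the lower bound.}
$$R_n = O\left(\tau^{-d}\exp(-n\tau^d)\right).$$
The two-point lower bound of \cite{brssw} lacks the factor $\tau^{-d}$.
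Balakrishnan, Rinaldo, Singh and Wasserman \cite{brsw} recovered it, obtaining
$$R_n = \Omega\left(\min\left(\tau^{-d}\exp(-n\tau^d),\,\delta\right)\right)$$
for fixed $\delta<1$ as $n\to\infty$. Their proof rests on the optimality of the
likelihood ratio test and on the limit law for the coupon collector problem.
This note replaces both by one elementary fact: at most half of the subsets of a
nonempty finite set have any given size. The resulting bound holds for every $n$.
\end{quote}

\section{Introduction}
Fix integers $1\le d<D$ and constants $a,V>0$. The data
$\mathbf{X}=(X_1,\ldots,X_n)$ are independent draws from a distribution $Q$ whose
support is an unknown manifold $M$. The goal is to find the homology groups
$\cH(M)$, up to isomorphism. The minimax risk is
$$R_n=\inf_{\hH}\,\sup_{Q\in\mathcal{P}}\,
Q^n\bigl(\hH(\mathbf{X})\neq\cH(M)\bigr),$$
where $\hH$ ranges over measurable functions of the data. The class $\mathcal{P}$
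is that of \cite{brssw,brsw}: $M$ satisfies the assumptions below, and $Q$ has a
density with respect to volume on $M$ that is everywhere at least $a$.

\medskip\noindent{\bf Manifold Assumptions.}
The set $M\subset[0,1]^D$ is a smooth compact $d$-dimensional submanifold with no
boundary, not necessarily connected, of volume at most $V$. Its reach is at least
$\tau$, meaning that every point at distance less than $\tau$ from $M$ has a
unique nearest point in $M$. In the terminology of \cite{nsw}, its condition
number is at most $1/\tau$.

\subsection{Lower bounding the minimax risk}\label{sec:family}
We use the grid of small spheres introduced in \cite{brsw}. There, at most one
sphere is deleted. Here we delete arbitrarily many.

Let $\sigma$ be the $d$-dimensional volume of the unit sphere in
$\mathbb{R}^{d+1}$, and set
$$c=\frac13\min\left(\frac{1}{8^d},\ \frac{V}{\sigma},\ \frac{1}{a\sigma}\right),
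\qquad m=\lceil c\tau^{-d}\rceil,\qquad p=a\sigma\tau^d.$$
As in \cite{brssw,brsw}, $\tau$ is taken to be small; we assume $\tau^d\le c$.
Then $2\le m+1\le 3c\tau^{-d}$, so
\begin{equation}\label{eq:room}
m+1\le(8\tau)^{-d},\qquad (m+1)\sigma\tau^d\le V,\qquad (m+1)p\le 1.
\end{equation}

In $\mathbb{R}^{d+1}\times\{0\}\subseteq\mathbb{R}^D$, choose $d$-spheres
$S_0,\ldots,S_m$ of radius $\tau$ with distinct centers of the form
$(\tau+4\tau j_1,\ldots,\tau+4\tau j_d,\tau)$, where the $j_\ell$ are integers
with $0\le j_\ell<1/(8\tau)$. By \eqref{eq:room} there are enough centers, and the
total volume is at most $V$. The spheres lie in the unit cube because
$\tau\le1/8$. Each has reach $\tau$ and any two are at least $2\tau$ apart, so
every nonempty union of them satisfies the manifold assumptions.

Let $P$ spread mass $p$ uniformly over each of $S_1,\ldots,S_m$, and the remaining
mass $1-mp\ge p$ uniformly over $S_0$. Its density is at least $a$. For
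$I\subseteq\{1,\ldots,m\}$ define
$$M_I=\bigcup_{i\in\{0,\ldots,m\}\setminus I}S_i,
\qquad P_I=P(\,\cdot\mid M_I).$$
Conditioning can only raise the density on $M_I$, so $P_I\in\mathcal{P}$. The
zeroth homology group of $M_I$ has rank $m+1-|I|$, the number of components, so
$\cH(M_I)$ determines $|I|$.

\subsection{Parity bound}
\begin{lemma}\label{lem:parity}
Give each subset of a finite set $U$ a score of $+1$ or $-1$. If all subsets
scoring $+1$ have the same size, then the total score is at most $1$.
\end{lemma}
\begin{proof}
If $U$ is empty, it has only one subset. Otherwise fix $u\in U$ and pair each
$I\subseteq U\setminus\{u\}$ with $I\cup\{u\}$. At most one member of each pair
scores $+1$, so the total is at most $0$.
\end{proof}

\section{Main result}
\begin{theorem}\label{thm:main}
For every $n\ge1$ and every $\tau>0$ with $\tau^d\le c$,
$$R_n\ \ge\ \frac14\min\left(\frac{c}{\tau^d}\exp\bigl(-2a\sigma\,n\tau^d\bigr),\ 1\right).$$
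\end{theorem}

\begin{proof}
Fix an estimator $\hH$, and let $r$ be its worst-case error probability over
$\mathcal{P}$. Draw $\mathbf{X}\sim P^n$ and give each
$I\subseteq\{1,\ldots,m\}$ the score
$$s_I=\begin{cases}
+1 & \text{if }\mathbf{X}\in M_I^n\text{ and }\hH(\mathbf{X})=\cH(M_I),\\
-1 & \text{if }\mathbf{X}\in M_I^n\text{ and }\hH(\mathbf{X})\neq\cH(M_I),\\
\phantom{+}0 & \text{if }\mathbf{X}\notin M_I^n.
\end{cases}$$
The sets with nonzero score are exactly the subsets of
$U=\{i\ge1: S_i\text{ contains no }X_j\}$. Those scoring $+1$ have the same size,
because $\cH(M_I)$ determines $|I|$. Hence $\sum_I s_I\le1$ by
Lemma~\ref{lem:parity}.

The event $\mathbf{X}\in M_I^n$ has probability $P(M_I)^n$. Conditionally on it,
$\mathbf{X}$ has law $P_I^n$, so $s_I=-1$ with conditional probability at most
$r$. Taking expectations,
$$1\ \ge\ \sum_I\mathbb{E}\,s_I\ \ge\ (1-2r)\sum_I P(M_I)^n.$$
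The empty set contributes $1$ to the last sum, and the singletons together
contribute $\lambda=m(1-p)^n$. Therefore $1-2r\le1/(1+\lambda)$. Since $\hH$ was
arbitrary,
\begin{equation}\label{eq:main}
R_n\ \ge\ \frac{\lambda}{2(1+\lambda)}\ \ge\ \frac14\min(\lambda,1).
\end{equation}
Finally, $m\ge c\tau^{-d}$, and $1-p\ge e^{-2p}$ because $p\le1/2$ by
\eqref{eq:room}.
\end{proof}

\section{Discussion}
Theorem~\ref{thm:main} gives the main theorem of \cite{brsw} for all $\delta<1$ at
once, with no limit in $n$. When $a\le1/(2\sigma)$ it yields
$$R_n\ \ge\ \frac c4\min\left(\tau^{-d}\exp(-n\tau^d),\,\delta\right)$$
with no constant in the exponent. For general $a$ such a constant is unavoidable,
since $R_n\le C_1\tau^{-d}\exp(-C_2an\tau^d)$ with $C_2$ independent of $a$
\cite[Section 5.1]{brssw}. It is also implicit in \cite{brsw}, where $k$ spheres
of equal mass give the exponent $n/k$, with $k=\Theta((4\tau)^{-d})$. The proof of
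\eqref{eq:main} applies unchanged to that configuration, with $m=k-1$ and $p=1/k$.
If $n=\lfloor k\log(k/\delta)\rfloor$ and $k\to\infty$, then $\lambda\to\delta$
and $\liminf R_n\ge\delta/4$. This is the specific claim established in
\cite{brsw}, now with an explicit constant.

The probabilistic work in \cite{brsw} is a lower bound on the chance that
\emph{some} sphere is missed, imported from the coupon collector limit law
\cite[Theorem 3.8]{mr}. Its authors remark that finite sample estimates could be
substituted. The usual ones, from Bonferroni's inequality or the second moment
method, require controlling the dependence between missed spheres. The proof above
never estimates the probability of a union and needs no such control. The only
probability it evaluates is $(1-p)^n$, the chance of missing one specified sphere.

The argument has a Bayesian reading. Put a prior on $I$ proportional to
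$P(M_I)^n$. This cancels the normalizing constant in the likelihood, so the
posterior is uniform on the subsets of $U$. Whenever a sphere has been deleted,
$U$ is nonempty, and given the data the parity of the number of components is a
fair coin. The prior probability that a sphere has been deleted is at least
$\lambda/(1+\lambda)$, which gives \eqref{eq:main} again.

Apart from the spheres of \cite{brsw}, several ingredients are classical. Indexing
hypotheses by a cube and flipping one coordinate goes back to Assouad
\cite{assouad}. Uniformity of the posterior on unseen coordinates is standard in
lower bounds for learning, as in \cite{ehkv}. Weighting sets by their measure, so
that a point is equally likely to have come from any set containing it, is the
device of Karp and Luby \cite{kl}. The pairing in Lemma~\ref{lem:parity} is the
textbook one behind inclusion--exclusion. The contribution of this note is to
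combine these so that the coupon collector estimate is no longer needed. We know
of no earlier proof of the theorem along these lines.

\end{document}
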